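# Orbits on Tuples in Nearly Linear Time via a Logistic Law for Product Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Product replacement is the standard way to sample from a group given by generators. Its known guarantees need a number of moves that grows with the logarithm of the group order, which for permutation groups of degree $n$ can mean quadratic time. We show that far fewer moves suffice when only a few points are observed at once. In every finite-dimensional unitary representation, the Laplacian of the product replacement tuple follows the logistic equation, up to a small relative error, once there are polylogarithmically many slots per generator. Consequently, $O(d\log^6(dN))$ moves turn any connected Schreier graph with $d$ generators and $N$ nodes into an expander, whatever the order of the group. We lift this result to graphs of tuples and condition on source nodes. This gives nearly linear time algorithms for shallow Schreier trees, for the equivalence of short tuples in any permutation group, and for the orbitals of any transitive one.

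## 1 Introduction

Many algorithms for a permutation group $\Gamma=\langle s_1,\dots,s_d\rangle$ of degree $n$ are fast if random elements of $\Gamma$ are available [24]. In practice these come from the *product replacement algorithm* [9], which keeps a tuple of group elements and repeatedly multiplies one entry by another. Explaining why a short run works so well is a long-standing problem [20].

Existing analyses aim at uniformity on the whole group, or on its generating tuples, and this has an unavoidable price. With $T$ group operations one can reach only $2^{O(T\log(T+d))}$ elements. A nearly uniform element of a two-generated $\mathrm{Sym}(n)$ therefore needs $\Omega(n)$ operations, each costing time $n$.

Basic tasks, however, inspect only the images of a few points. Examples are building a shallow Schreier tree and deciding whether one pair can be mapped to another. This leaves the following question.

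> *Do polylogarithmically many group operations, in the degree rather than in the order, suffice to randomize short tuples of points in every permutation group with few generators? Does product replacement achieve this?*

We answer both parts affirmatively. The strategy has a parallel in the theory of link prediction of Huang, Romero, Ceylan and Barceló [14]. They obtain results about pairs of nodes by applying a node-level theorem to an auxiliary graph of pairs with the same relation types. That graph serves only the analysis, while the computation is *conditioned on a source* and runs on the original nodes. For groups, we need a node-level mixing theorem for a procedure that never looks at the graph and whose cost barely depends on its size. Proving such a theorem is the main work of this paper.

The contributions are the following.

- **A logistic law.** We determine the whole spectrum of the product replacement tuple over time, in any finite-dimensional unitary representation of any finitely generated group (Theorem 5.1).
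- **Expansion independent of the group order.** For any action on $N$ points, $O(d\log^6(dN))$ moves produce an expander on every orbit (Theorem 5.2).
- **Conditional sampling.** For fixed $j$, the orbits of the stabilizer of $j$ points, with Schreier trees of depth $O(\log n)$, can be computed in time $O(dn\log^6(dn))$ (Theorem 5.3). For a transitive group, the orbit of any of the $n^2$ pairs can then be named in time $O(\log n)$.

## 2 Related work and motivation

Babai [3] generates nearly uniform elements with $O(\log^5|\Gamma|)$ operations for bounded $d$. Dixon [12], following Cooperman, reduces this to $O(\log^2|\Gamma|)$. For product replacement with $k$ slots, Diaconis and Saloff-Coste [11] gave general mixing bounds, and Pak [19] gave a bound polynomial in $\log|\Gamma|$. Lubotzky and Pak [17] reduced an $O_k(\log|\Gamma|)$ bound to property (T) for $\mathrm{Aut}(F_k)$, which was later proved for $k\ge5$ [15, 16]. By the count above, no improvement of such global guarantees can answer our question.

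The closest analysis is that of Peres, Tanaka and Zhai [22]. They prove cutoff for a *fixed* finite group as $k\to\infty$, and they too follow the Fourier coefficients of the tuple. In our setting the group may be infinite. Both the dimension and the inverse of the initial gap may be exponential in a power of $k$, so errors have to be controlled relative to very small eigenvalues.

For permutation groups, the nearly linear time methods of [4] run in time $n\,\mathrm{polylog}|\Gamma|$, and so are nearly linear only for groups with a small base. Beals [6] extends block finding to groups with a small-base action on blocks. Trees of depth $O(\log n)$ [10] and fast tests for alternating and symmetric groups [26] take random elements as given. We know of no published subquadratic algorithm for the orbitals of an arbitrary transitive group.

Several ingredients have precedents. Uniformly random elements give expanders [2]. Alternating squaring with sparsification amplifies a spectral gap [21, 23], but those constructions do not maintain a polylogarithmic list of group elements. Our concentration lemma uses the method of Ahlswede and Winter [1] and is a variant of the matrix Freedman inequality [25]. Lemma A.3 is in the spirit of Markov type [18], and the ancestry argument in Lemma A.4 comes from propagation of chaos [13]. The conditioning step is Sims's sifting [24], and Lemma A.5 adapts [10].

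## 3 Background

### 3.1 Schreier graphs and spectral gaps

**Schreier graphs.** Let $\Gamma=\langle s_1,\dots,s_d\rangle$ act on the right on a finite set $\Omega$. The *Schreier graph* has an edge of type $a$ from $\omega$ to $\omega s_a$ for all $\omega$ and $a$. In the language of [14], it is a knowledge graph whose relations are bijections. Its components are the orbits. Orbits on ordered pairs are called *orbitals*.

**Laplacians.** Fix a unitary representation of $\Gamma$ on a finite-dimensional space $H$ with no nonzero invariant vector. We write $g$ also for the matrix of $g$. The norm is the operator norm, and $\preceq$ is the semidefinite order.

The *signed entries* of a tuple $x=(x_1,\dots,x_k)$ are the $2k$ elements $x_a^{\pm1}$, with multiplicity, and $\operatorname{avg}_f$ is the average over them. Put
$$M=\operatorname{avg}_f f,\qquad \Delta=I-M=\tfrac12\operatorname{avg}_f\,(I-f)^*(I-f).$$
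If $x$ generates $\Gamma$, then $0\prec\Delta\preceq2I$. The least eigenvalue of $\Delta$ is the *gap* of $x$.

For an action on $\Omega$, we take $H$ to be the functions with sum zero on every orbit, with $(g\varphi)(\omega)=\varphi(\omega g)$.

### 3.2 The product replacement algorithm

Let $k$ be a multiple of $d$. The initial tuple $x^{(0)}$ contains each generator $k/d$ times. A *move* picks distinct slots $a,a'$ uniformly and replaces $x_a$ by a uniformly chosen one of
$$x_ax_{a'},\qquad x_ax_{a'}^{-1},\qquad x_{a'}x_a,\qquad x_{a'}^{-1}x_a .$$
We write $x^{(t)}$ for the tuple after $t$ independent moves, and $M_t,\Delta_t$ for its matrices. Every $x^{(t)}$ generates $\Gamma$.

## 4 Conditional sampling

Let $\Gamma\le\mathrm{Sym}(V)$ with $|V|=n$. The diagonal action on $V^j$ has a Schreier graph with the same $d$ relation types. Since the moves do not depend on the action, a run on $V$ is also a run on $V^j$, and the larger graph never has to be built.

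**Fairness.** A random element $g\in\Gamma$ is *$j$-fair for $\Gamma$* if
$$\Pr[\omega g=\omega']\ge\frac1{2|\omega\Gamma|}\qquad\text{for all }\omega\in V^j\text{ and }\omega'\in\omega\Gamma .$$
Taking constant tuples shows that $j$-fairness implies $1$-fairness.

**Conditioning.** The pair graph of [14] keeps the source fixed and moves only the target. We reach the same situation by correcting each sample so that it fixes the source $u$. Choose a *transversal*, that is, elements $\tau_v\in\Gamma$ with $u\tau_v=v$ for $v\in u\Gamma$. Define
$$g_{|u}=g\,\tau_{ug}^{-1},$$
which lies in the stabilizer $\Gamma_u$.

**Proposition 4.1.** *If $g$ is $(j+1)$-fair for $\Gamma$, then $g_{|u}$ is $j$-fair for $\Gamma_u$.*

Fairness loses nothing here, so we can condition on several sources in turn. It remains to produce fair elements cheaply.

## 5 Characterizing the power of product replacement

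### 5.1 A spectral characterization

Put $q=1-1/k$ and
$$\bar Q_t=q^t\Delta_0^{-1}+(1-q^t)I .$$
The inverse of $\bar Q_t$ is a discrete version of the solution of the logistic equation $\dot\Delta=\Delta-\Delta^2$ at time $t/k$.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $\Gamma=\langle s_1,\dots,s_d\rangle$ have a unitary representation of dimension at most $N$ in which the generators have gap at least $\lambda\in(0,1]$. Let $k$ be a multiple of $d$ and $\Lambda$ a positive integer with*
$$\Lambda\ge\ln(kN/\lambda),\qquad k\ge Cd\Lambda^5 .$$
*Put $\varepsilon=\sqrt{Cd\Lambda^4/k}$. With probability at least $1-1/k$,*
$$(1-\varepsilon)\bar Q_t\preceq\Delta_t^{-1}\preceq(1+\varepsilon)\bar Q_t\qquad\text{for all }0\le t\le k\Lambda .$$

The hypotheses can be met with $\Lambda=O(\log(2dN/\lambda))$ and $k=O(d\Lambda^5)$, and they imply $\varepsilon\le\Lambda^{-1/2}$. By monotonicity of eigenvalues, the theorem describes the entire spectrum. In particular, the gap $\gamma_t$ satisfies
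$$1/\gamma_t=(1\pm\varepsilon)\bigl(1+q^t(1/\gamma_0-1)\bigr).$$
A small gap thus rises from near $0$ to near $1$ at time $k\ln(1/\gamma_0)$, within a window of order $k$.

Some dependence of $k$ on $N$ is necessary, even for $d=1$. For any $k$ elements of $\mathbb Z_p$, the pigeonhole principle gives a nontrivial character within $O(p^{-1/k})$ of $1$ on all of them.

The proof studies the normalized displacements $D_f=(I-f)\Delta^{-1/2}$. The relative noise in one move is small as long as every entry has small $\|D_f\|$. To keep these norms small, we view each entry as a random word in earlier entries and apply matrix concentration. This needs two variances. One is $\operatorname{avg}D_f^*D_f=2I$. The other is $B=\operatorname{avg}D_fD_f^*$, whose obvious bound $2k$ is useless. The key point is a cancellation: to first order, $B$ evolves by
$$\dot B=\operatorname{avg}_f fBf^*-B .$$
This evolution cannot increase the norm, so $\|B\|$ stays of order $d$.

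### 5.2 Expansion in every action

**Theorem 5.2.** *For all $d\ge1$ and $N\ge2$ there are $k=O(d\log^5(dN))$ and $T=O(d\log^6(dN))$ with the following property. For every action of $\Gamma=\langle s_1,\dots,s_d\rangle$ on at most $N$ points, $\|M_T\|\le\frac12$ with probability at least $0.99$. In that event, a product $g$ of $L$ independent uniform signed entries of $x^{(T)}$ satisfies*
$$\Bigl|\Pr[\omega g=\omega']-\frac1{|\omega\Gamma|}\Bigr|\le2^{-L}\qquad\text{for all }\omega\text{ and all }\omega'\in\omega\Gamma .$$

In particular, any point can be sent to any other point of its orbit by a straight-line program of length $O(d\log^6(dN))$. This is an analogue of the reachability lemma of Babai and Szemerédi [5], with the degree in place of the order.

### 5.3 Orbits on tuples

A list $S$ of elements of a group $K\le\mathrm{Sym}(V)$ is *shallow for $K$* if any two points in the same $K$-orbit are joined by a word of length at most $|S|$ in $S$. Breadth-first search then finds the orbits of $K$ and transversals made of such words.

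**Theorem 5.3.** *Given generators $s_1,\dots,s_d$ of $\Gamma\le\mathrm{Sym}(V)$ and sources $u_1,\dots,u_j$, where $n\ge2$ and $0\le j<n$, let $\Gamma_i$ be the pointwise stabilizer of $u_1,\dots,u_i$. A randomized algorithm running in time*
$$O\bigl(dn\log^6(dn^{j+1})\bigr)$$
*finds, with probability at least $0.9$, a shallow list of $O(\log n)$ elements for each of $\Gamma_0=\Gamma,\Gamma_1,\dots,\Gamma_j$.*

The proof applies Theorem 5.2 to $V^{j+1}$ and then conditions on the sources one by one.

**Corollary 5.4.** *With the same time bound and success probability:*

1. *One can decide whether two given tuples in $V^{j+1}$ lie in the same orbit, and if so find an element mapping one to the other.*
2. *For transitive $\Gamma$ and $j=1$, one can compute the number and sizes of the orbitals. One also obtains a structure of size $O(n\log n)$ that names the orbital of any pair in time $O(\log n)$.*
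3. *One can decide whether $\Gamma$ is $(j+1)$-transitive.*

By the classification of finite simple groups, every $6$-transitive group is alternating or symmetric [8]. Item 3 therefore recognizes these groups from arbitrary generators. Nothing else in this paper uses the classification.

## 6 Outlook and limitations

With enough slots, the time product replacement needs in a given representation is governed by the initial gap, and the order of the group plays no role. Conditioning on sources turns this into exact information about tuples at nearly linear cost.

The result is asymptotic. Our constant $C$ is astronomically large, and we need polylogarithmically many slots per generator, whereas implementations use few. For bounded $d$ and permutation actions, the number of slots needed for expansion lies between $\Omega(\log N)$ and $O(\log^5N)$, and we do not determine it. For the regular action, where $N=|\Gamma|$, the bound of [12] is better than ours. Finally, fairness on short tuples does not control global statistics such as the order of an element.

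## References

[1] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 2002.

[2] N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms*, 1994.

[3] L. Babai. Local expansion of vertex-transitive graphs and random generation in finite groups. *STOC*, 1991.

[4] L. Babai, G. Cooperman, L. Finkelstein, Á. Seress. Nearly linear time algorithms for permutation groups with a small base. *ISSAC*, 1991.

[5] L. Babai, E. Szemerédi. On the complexity of matrix group problems I. *FOCS*, 1984.

[6] R. Beals. Finding blocks of imprimitivity when there is a small-base action on blocks. arXiv:2502.01884, 2025.

[7] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[8] P. J. Cameron. *Permutation Groups*. Cambridge University Press, 1999.

[9] F. Celler, C. Leedham-Green, S. Murray, A. Niemeyer, E. O'Brien. Generating random elements of a finite group. *Comm. Algebra*, 1995.

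[10] G. Cooperman, L. Finkelstein, N. Sarawagi. A random base change algorithm for permutation groups. *ISSAC*, 1990.

[11] P. Diaconis, L. Saloff-Coste. Walks on generating sets of groups. *Invent. Math.*, 1998.

[12] J. D. Dixon. Generating random elements in finite groups. *Electron. J. Combin.*, 2008.

[13] C. Graham, S. Méléard. Stochastic particle approximations for generalized Boltzmann models and convergence estimates. *Ann. Probab.*, 1997.

[14] X. Huang, M. Romero, İ. İ. Ceylan, P. Barceló. A theory of link prediction via relational Weisfeiler-Leman on knowledge graphs. *NeurIPS*, 2023.

[15] M. Kaluba, D. Kielak, P. Nowak. On property (T) for $\mathrm{Aut}(F_n)$ and $\mathrm{SL}_n(\mathbb Z)$. *Ann. of Math.*, 2021.

[16] M. Kaluba, P. Nowak, N. Ozawa. $\mathrm{Aut}(F_5)$ has property (T). *Math. Ann.*, 2019.

[17] A. Lubotzky, I. Pak. The product replacement algorithm and Kazhdan's property (T). *J. Amer. Math. Soc.*, 2001.

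[18] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[19] I. Pak. The product replacement algorithm is polynomial. *FOCS*, 2000.

[20] I. Pak. What do we know about the product replacement algorithm? *Groups and Computation III*, 2001.

[21] R. Peng, D. Spielman. An efficient parallel solver for SDD linear systems. *STOC*, 2014.

[22] Y. Peres, R. Tanaka, A. Zhai. Cutoff for product replacement on finite groups. *Probab. Theory Related Fields*, 2020.

[23] E. Rozenman, S. Vadhan. Derandomized squaring of graphs. *RANDOM*, 2005.

[24] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[25] J. A. Tropp. Freedman's inequality for matrix martingales. arXiv:1101.3039, 2011.

[26] W. R. Unger. Fast detection of giant permutation groups. arXiv:1905.09431, 2019.

## A Proofs of technical statements

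Constants in $O(\cdot)$ are absolute and do not depend on the constants $C$ and $C_1$ chosen in Section A.4. A matrix written $O(\alpha)$ has norm $O(\alpha)$.

### A.1 A concentration inequality

We use three standard facts about Hermitian matrices [7]. The function $\operatorname{tr}\exp$ is convex, it is monotone, and it satisfies the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$. We write $\mathbb E_t$ for expectation given the history up to time $t$.

**Lemma A.1.** *Let $Z_0,Z_1,\dots$ be an adapted sequence of Hermitian matrices of dimension at most $N$, with $Z_0$ deterministic and*
$$Z_{t+1}=\Psi_t(Z_t)+\xi_t+\zeta_t .$$
*Suppose that $\Psi_t$ is a convex combination of unitary conjugations determined at time $t$, and that $\xi_t,\zeta_t$ are Hermitian with*
$$\mathbb E_t\xi_t=0,\qquad\|\xi_t\|\le\rho,\qquad\|\mathbb E_t\xi_t^2\|\le\nu,\qquad\|\zeta_t\|\le\beta .$$
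*Then for each $t\ge1$ and $z>0$, with probability at least $1-Ne^{-z}$,*
$$\lambda_{\max}(Z_t)\le\lambda_{\max}(Z_0)+t\beta+2\sqrt{t\nu z}+\rho z .$$

*Proof.* Let $0<\theta\le1/\rho$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E_te^{\theta\xi_t}\preceq e^{\theta^2\nu}I$. Monotonicity and Golden–Thompson, followed by convexity, give
$$\mathbb E_t\operatorname{tr}e^{\theta Z_{t+1}}\le e^{\theta\beta+\theta^2\nu}\operatorname{tr}e^{\theta\Psi_t(Z_t)}\le e^{\theta\beta+\theta^2\nu}\operatorname{tr}e^{\theta Z_t}.$$
By Markov's inequality, $\lambda_{\max}(Z_t)$ exceeds $\lambda_{\max}(Z_0)+t\beta+t\theta\nu+z/\theta$ with probability at most $Ne^{-z}$. Take $\theta=\min\{1/\rho,\sqrt{z/(t\nu)}\}$. ∎

### A.2 The effect of one move

For a generating tuple $x$ and any $g\in\Gamma$, define
$$Q=\Delta^{-1},\qquad D_g=(I-g)Q^{1/2},\qquad B=\operatorname{avg}_fD_fD_f^*,\qquad r=\max_a\|D_{x_a}\|^2,$$
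and let $\Phi(Z)=\operatorname{avg}_f fZf^*$. Directly from the definitions,
$$D_{gh}=D_g+gD_h,\qquad\|D_{g^{-1}}\|=\|D_g\|,\qquad\operatorname{avg}_fD_f^*D_f=2I,\qquad\operatorname{avg}_fD_f=\Delta Q^{1/2}.\tag{1}$$
Primes denote the matrices after one random move.

**Lemma A.2.** *Suppose that $\|B\|\le b$ and $r\le R$, where $1\le b\le R\le k/4$. Then:*

1. *$Q'=Q^{1/2}(I+F)Q^{1/2}$ for a Hermitian $F$ with*
$$F=O(R/k),\qquad\mathbb EF^2=O(R/k^2),\qquad\mathbb EF=(\Delta-I)/k+O(R/k^2).$$
2. *$B'=qB+\Phi(B)/k+\xi+\zeta$ for Hermitian $\xi,\zeta$ with*
$$\mathbb E\xi=0,\qquad\xi=O(bR/k),\qquad\mathbb E\xi^2=O(b^2R/k^2),\qquad\zeta=O(R^2/k^2).$$

*Proof.* The move replaces two signed entries $g^{\pm1}$ by $(gh)^{\pm1}$, where $g,h$ are uniform signed entries conditioned to come from different slots. This includes the left multiplications, because $(x_a^{-1}h)^{-1}=h^{-1}x_a$.

Suppose first that $g,h$ are independent. Then $\mathbb E\,gh=M^2$, so
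$$\mathbb E D_{gh}^*D_{gh}=Q^{1/2}(2I-2M^2)Q^{1/2}=4I-2\Delta .$$
Expanding $D_{gh}D_{gh}^*$ by (1) gives two square terms, with means $B$ and $\Phi(B)$. It also gives a cross term and its adjoint, with mean
$$\mathbb E\,D_gD_h^*g^*=\mathbb E\,(I-g)Q\Delta g^*=\mathbb E\,(g^*-I)=-\Delta .$$
Independent entries share a slot with probability $1/k$, and $\|D_{gh}\|^2\le4R$ always. Hence, for the actual move,
$$\mathbb ED_{gh}^*D_{gh}=4I-2\Delta+O(R/k),\qquad\mathbb ED_{gh}D_{gh}^*=B+\Phi(B)-2\Delta+O(R/k).\tag{2}$$
The element $(gh)^{-1}$ has the same law as $gh$. We also use that, for $0\preceq P_1,\dots,P_c\preceq4RI$ and any signs,
$$\Bigl(\sum_i\pm P_i\Bigr)^2\preceq c\sum_iP_i^2\preceq4cR\sum_iP_i.\tag{3}$$

*Item 1.* Let
$$E=Q^{1/2}(\Delta'-\Delta)Q^{1/2}=\frac1{2k}\bigl(D_{gh}^*D_{gh}-D_g^*D_g\bigr).$$
Then $\|E\|\le2R/k\le\frac12$. By (1), (2) and (3), $\mathbb EE=(I-\Delta)/k+O(R/k^2)$ and $\mathbb EE^2=O(R/k^2)$. Now $F=(I+E)^{-1}-I$, so $F^2\preceq4E^2$ and $0\preceq F+E\preceq2E^2$. The three estimates follow.

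*Item 2.* Define $\Xi(Z)=\operatorname{avg}_fD_fZD_f^*$ and
$$\Theta(Z)=\frac1{2k}\sum_{e=\pm1}\bigl(D_{(gh)^e}ZD_{(gh)^e}^*-D_{g^e}ZD_{g^e}^*\bigr).$$
By item 1,
$$B'=\Xi(I+F)+\Theta(I+F)=B+\Theta(I)+\Xi(F)+\Theta(F).$$
The last term is $O(R^2/k^2)$. By (2) and (3),
$$\Theta(I)=O(R/k),\qquad\mathbb E\,\Theta(I)^2=O(bR/k^2),\qquad\mathbb E\,\Theta(I)=\frac{\Phi(B)-2\Delta}k+O(R/k^2).$$

Let $U$ be the block row formed by the $2k$ matrices $D_f/\sqrt{2k}$. Then $\Xi(Z)=U(I_{2k}\otimes Z)U^*$ and $\|U\|^2=\|B\|\le b$. Therefore $\|\Xi(Z)\|\le b\|Z\|$ and $\Xi(F)^2\preceq b\,\Xi(F^2)$. Moreover,
$$\Xi(\Delta-I)=\operatorname{avg}_f(I-f)(I-f)^*-B=2\Delta-B .$$
Item 1 now gives
$$\Xi(F)=O(bR/k),\qquad\mathbb E\,\Xi(F)^2=O(b^2R/k^2),\qquad\mathbb E\,\Xi(F)=\frac{2\Delta-B}k+O(bR/k^2).$$

The terms $2\Delta$ cancel, so $\Theta(I)+\Xi(F)$ has mean $(\Phi(B)-B)/k+O(bR/k^2)$. Let $\xi$ be this sum minus its mean, and collect the remaining errors in $\zeta$. Since $\mathbb E\xi^2\preceq2\,\mathbb E\,\Theta(I)^2+2\,\mathbb E\,\Xi(F)^2$, all the bounds hold. ∎

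### A.3 The displacement of later entries

In this subsection $x$ is a fixed generating tuple, and $D,B,r$ refer to $x$. We assume $\|B\|\le b$ with $b\ge2$.

**Lemma A.3.** *Let $w=f_1\cdots f_\ell$ be a product of independent uniform signed entries, and let $z\ge1$. With probability at least $1-2Ne^{-z}$,*
$$\|D_w\|\le3\sqrt{\ell bz}+2z\sqrt r .$$

*Proof.* Put $w_i=f_1\cdots f_i$. Telescoping gives $w-M^\ell=\sum_iw_{i-1}(f_i-M)M^{\ell-i}$. Since $M$ commutes with $Q$,
$$D_w=(I-M^\ell)Q^{1/2}+\sum_{i=1}^\ell\eta_i,\qquad\eta_i=w_{i-1}\bigl(D_{f_i}-\operatorname{avg}_fD_f\bigr)M^{\ell-i}.$$
The first term has norm at most $\sqrt{2\ell}$, because $(1-\mu^\ell)^2\le2\ell(1-\mu)$ for $\mu\in[-1,1]$.

The $\eta_i$ are martingale differences with $\|\eta_i\|\le2\sqrt r$. As $\|M\|\le1$, they satisfy $\mathbb E_{i-1}\eta_i\eta_i^*\preceq bI$ and $\mathbb E_{i-1}\eta_i^*\eta_i\preceq2I$. Apply Lemma A.1 in dimension $2N$ to the partial sums of the matrices $\begin{pmatrix}0&\eta_i\\\eta_i^*&0\end{pmatrix}$. It bounds $\|\sum_i\eta_i\|$ by $2\sqrt{\ell bz}+2z\sqrt r$. ∎

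**Lemma A.4.** *There are absolute constants $C_0\ge1$ and $k_0$ with the following property. Let $k\ge k_0$, let $\Lambda\ge\ln(kN)$ be an integer, and let $m\le\frac37k\ln k$. With probability at least $1-3k^{-4}$, every entry $y$ of the tuple obtained from $x$ by $m$ random moves satisfies*
$$\|D_y\|^2\le C_0\Lambda^2\bigl(e^{m/k}b+r\bigr).$$

*Proof.* The moves express the final entries as unreduced words $W_1,\dots,W_k$ in letters $X_1^{\pm1},\dots,X_k^{\pm1}$, evaluated at $x$. Call a word *simple* if no index occurs in it twice. Put $p=\lceil5\ln k\rceil\le5\Lambda$ and $\ell=3pe^{m/k}$. For $k\ge k_0$,
$$\ell^2\le k,\qquad m\ell^2/k^2\le k^{-1/10}.$$

*Shape of the words.* Fix a slot $c$. We obtain $W_c$ from $X_c$ by reading the moves backwards. A move on slots $(a,a')$ substitutes $X_aX_{a'}^{\pm1}$ or $X_{a'}^{\pm1}X_a$ for $X_a$. Let $A$ be the set of indices in the current word. It never shrinks, and at each step it gains one element with probability at most $|A|/k$.

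When $A$ grows, the product $|A|(|A|+1)\cdots(|A|+p-1)$ is multiplied by $1+p/|A|$. Its expectation is therefore multiplied by at most $1+p/k$ per step. At the end $\mathbb E|A|^p\le p!\,e^{pm/k}$, and so
$$\Pr[|A|>\ell]\le3^{-p}\le k^{-5}.$$

Call a step a *collision* if both $a$ and $a'$ are already in $A$. While $|A|\le\ell$, a step is a collision with conditional probability at most $\ell^2/k^2$. The probability of $50$ such collisions is at most $(m\ell^2/k^2)^{50}\le k^{-5}$.

A step that is not a collision sends simple subwords to simple subwords. A collision makes at most one index occur twice in a simple subword, so the result can be cut into two simple pieces. Hence, with probability at least $1-2k^{-5}$, the word $W_c$ is a concatenation of at most $2^{50}$ simple words, each of length at most $\ell$.

*Symmetrization.* Let $\sigma$ permute the slots uniformly and invert each with probability $\frac12$, independently of the moves. Conjugation by $\sigma$ permutes the $4k(k-1)$ possible moves. Indeed, permuting slots relabels a move, inverting slot $a'$ changes its sign, and inverting slot $a$ changes its side and sign. So, up to the order and inversion of its entries, the final tuple has the law of $(W_1(\sigma x),\dots,W_k(\sigma x))$. Neither order nor inversion affects the claim.

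*Evaluation.* Fix the moves. A simple word of length at most $\ell$, evaluated at $\sigma x$, is a product of independent uniform signed entries conditioned on distinct slots. The conditioning event has probability at least $1-\ell^2/(2k)\ge\frac12$. By Lemma A.3 with $z=6\Lambda$, the value $w$ of the word satisfies
$$\|D_w\|\le3\sqrt{6\ell b\Lambda}+12\Lambda\sqrt r,$$
except with probability $4Ne^{-6\Lambda}\le4k^{-6}$.

By (1), $\|D_{gh}\|\le\|D_g\|+\|D_h\|$. Summing over the pieces and using $\ell\le15\Lambda e^{m/k}$ gives the claimed bound for slot $c$. It fails with probability at most $2k^{-5}+2^{52}k^{-6}\le3k^{-5}$. A union bound over the slots completes the proof. ∎

### A.4 Proof of Theorem 5.1

Put $C_1=64C_0$ and $R=C_1d\Lambda^2$. We take $C$ to be an integer that is sufficiently large in terms of $C_1$ and $k_0$. In particular, $k\ge k_0$, $R\le k/4$ and $\Lambda\ge\ln k\ge25$, so $\varepsilon\le\frac15$. Set
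$$\kappa=\Lambda\sqrt{R/k}=\varepsilon\sqrt{C_1/C}\le1 .$$
Write $Q_t,B_t,r_t,\Phi_t$ for the quantities of $x^{(t)}$. The definition of $\bar Q_t$ gives
$$\bar Q_t=q^{t-s}\bar Q_s+(1-q^{t-s})I\qquad(s\le t).\tag{4}$$

Call time $t$ *good* if:

- **(a)** $(1-\varepsilon)\bar Q_t\preceq Q_t\preceq(1+\varepsilon)\bar Q_t$;
- **(b)** $\|B_t\|\le4d$;
- **(c)** $\|(I-y)\bar Q_t^{1/2}\|^2\le R/2$ for every entry $y$ of $x^{(t)}$.

At a good time $r_t\le R$, so Lemma A.2 applies with $b=4d$. Each generator satisfies $(I-s_a)^*(I-s_a)\preceq2d\Delta_0$. Hence $r_0\le2d$ and $\|B_0\|\le2d$, and time $0$ is good.

Let $t^*$ be the first time that is not good. Fix $1\le t\le k\Lambda$. We show that $\Pr[t^*=t]=O(k^{-4})$ by treating the three conditions in turn.

**Condition (a).** Let $F_s$ be the matrix $F$ of the move made at time $s$, and put $\tilde F_s=F_s-(\Delta_s-I)/k$. Then
$$Q_{s+1}=qQ_s+I/k+Q_s^{1/2}\tilde F_sQ_s^{1/2},\qquad\bar Q_{s+1}=q\bar Q_s+I/k .$$
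Consequently,
$$\bar Q_t^{-1/2}(Q_t-\bar Q_t)\bar Q_t^{-1/2}=\sum_{s<t}K_s^*\tilde F_sK_s,\qquad K_s=q^{(t-1-s)/2}Q_s^{1/2}\bar Q_t^{-1/2}.$$
Replace the terms with $s\ge t^*$ by zero, which changes nothing when $t^*=t$. For $s<t^*$, the matrix $K_s$ is determined at time $s$, and (a) and (4) give $\|K_s\|^2\le(1+\varepsilon)/q\le2$.

By Lemma A.2(1), each term has conditional mean $O(R/k^2)$, norm $O(R/k)$ and conditional variance $O(R/k^2)$. Apply Lemma A.1 to the partial sums and their negatives, with $\Psi_s$ the identity and $z=6\Lambda$. Except with probability $2k^{-6}$, the sum has norm
$$O\bigl(\Lambda R/k+\Lambda\sqrt{R/k}\bigr)=O(\kappa).$$
This is at most $\varepsilon$ for large $C$, as (a) requires.

**Condition (b).** Apply Lemma A.1 to $Z_s=B_{\min(s,t^*)}$. For $s<t^*$ we use Lemma A.2(2) with $\Psi_s=q\,\mathrm{id}+\Phi_s/k$, which is a convex combination of unitary conjugations. Afterwards we use the identity with zero errors. Except with probability $k^{-6}$,
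$$\|Z_t\|\le2d+O\bigl(\Lambda R^2/k+d\Lambda\sqrt{R/k}+d\Lambda R/k\bigr)\le2d+d\cdot O\bigl(C_1^2/C+\kappa\bigr).$$
The last step uses $k\ge Cd\Lambda^5$. For large $C$ the bound is at most $4d$.

**Condition (c).** Let $m=\min\{t,\lfloor\frac37k\ln k\rfloor\}$ and $s=t-m<t$. If $t^*=t$, then time $s$ is good. Condition on any history up to time $s$ for which $s$ is good, and let $D$ refer to $x^{(s)}$.

By (4) and (a), $\bar Q_t\preceq2q^mQ_s+I$. Apply Lemma A.4 and use $q^me^{m/k}\le1$. Except with probability $3k^{-4}$, every entry $y$ of $x^{(t)}$ satisfies
$$\|(I-y)\bar Q_t^{1/2}\|^2\le2q^m\|D_y\|^2+4\le8C_0d\Lambda^2+2C_0\Lambda^2q^mr_s+4 .$$
If $s=0$, then $r_s\le2d$. If $s>0$, then $r_s\le R$, $q^m\le2k^{-3/7}$ and $\Lambda^2\le k^{2/5}$. In both cases the right side is at most
$$16C_0d\Lambda^2+4C_0k^{-1/35}R .$$
The first term equals $R/4$, and the second is at most $R/4$ for large $C$.

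Thus $\Pr[t^*=t]\le6k^{-4}$. Summing over $t\le k\Lambda\le k^2$, all these times are good with probability at least $1-6k^{-2}\ge1-1/k$. Condition (a) is the assertion of the theorem. ∎

### A.5 Proof of Theorem 5.2

We may assume $H\ne0$. We first bound the initial gap. Let $\varphi\in H$ be a unit vector, and choose $\omega$ with $|\varphi(\omega)|^2\ge1/N$. Since $\varphi$ sums to zero on $\omega\Gamma$, some $\omega'$ in that orbit has $\operatorname{Re}\bigl(\varphi(\omega')\overline{\varphi(\omega)}\bigr)\le0$. Thus $|\varphi(\omega)-\varphi(\omega')|^2\ge1/N$. Cauchy–Schwarz along a simple path from $\omega$ to $\omega'$ gives
$$\langle\varphi,\Delta_0\varphi\rangle=\frac1{2d}\sum_{a=1}^d\sum_{\alpha\in\Omega}|\varphi(\alpha s_a)-\varphi(\alpha)|^2\ge\frac1{2dN^2}=:\lambda .$$

Take $\Lambda=\lceil c\ln(dN)\rceil$, $k=Cd\Lambda^5$ and $T=k\Lambda$. For a large absolute constant $c$ we have $\Lambda\ge\ln(kN/\lambda)$, so Theorem 5.1 applies. Also $\|\bar Q_T-I\|\le e^{-\Lambda}/\lambda\le1/k$ and $\varepsilon\le\frac15$. With probability at least $1-1/k\ge0.99$, the spectrum of $\Delta_T^{-1}$ therefore lies in $[\frac34,\frac54]$, and then $\|M_T\|\le\frac12$.

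The transition matrix of one random signed entry is the identity on functions that are constant on orbits, and equals $M_T$ on $H$. Its $L$-th power differs from the projection onto the former space by at most $2^{-L}$ in norm, and hence in every entry. ∎

### A.6 Proofs of the results on conditional sampling

*Proof of Proposition 4.1.* Let $\omega\in V^j$ and $\omega'\in\omega\Gamma_u$. For every $v\in u\Gamma$, the tuple $(v,\omega'\tau_v)$ lies in the orbit of $(u,\omega)$. That orbit has size $|u\Gamma|\,|\omega\Gamma_u|$. Hence
$$\Pr[\omega g_{|u}=\omega']=\sum_{v\in u\Gamma}\Pr\bigl[(u,\omega)g=(v,\omega'\tau_v)\bigr]\ge\frac1{2|\omega\Gamma_u|}.\qquad∎$$

**Lemma A.5.** *There is $L_1=O(\log n)$ such that $L_1$ independent $1$-fair elements of $K\le\mathrm{Sym}(V)$ form a shallow list with probability at least $1-1/(100n)$.*

*Proof.* Fix a point $v$ with orbit $O$. Start with $A=\{v\}$, and replace $A$ by $A\cup Ag$ for each sample $g$ in turn. Let $\mu=\min\{|A|,|O\setminus A|\}$. The number of new points is at most $\mu$. By fairness, its conditional mean is at least $|A|\,|O\setminus A|/(2|O|)\ge\mu/4$. So it is at least $\mu/8$ with conditional probability at least $\frac18$.

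While $|A|\le|O|/2$, such a step multiplies $|A|$ by at least $\frac98$. Afterwards it multiplies $|O\setminus A|$ by at most $\frac78$. Hence $O(\log n)$ such steps give $A=O$. By the Chernoff bound, they occur within $L_1=O(\log n)$ samples, except with probability $1/(100n^2)$. Take a union bound over $v$. ∎

*Proof of Theorem 5.3.* Run product replacement with the parameters of Theorem 5.2 for $N=n^{j+1}$, storing each element as a permutation of $V$. Condition on success for the action on $V^{j+1}$. Products of $\lceil\log_2(2N)\rceil$ random signed entries are then independent and $(j+1)$-fair for $\Gamma$.

We construct lists $S_0,\dots,S_j$ in order. Suppose $S_0,\dots,S_{i-1}$ are shallow. For each $i'<i$, a breadth-first tree of depth at most $L_1$ over $S_{i'}$ gives a transversal for $u_{i'+1}$ in $\Gamma_{i'}$. Draw $L_1$ fresh samples, condition each on $u_1,\dots,u_i$ in turn, and let $S_i$ be the resulting list. If a required point is missing from a tree, the algorithm aborts.

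By Proposition 4.1, the elements of $S_i$ are independent and $(j+1-i)$-fair for $\Gamma_i$. By Lemma A.5, $S_i$ is shallow except with probability $1/(100n)$. The total failure probability is at most $0.01+(j+1)/(100n)\le0.02$. The running time is bounded in Appendix B. ∎

*Proof of Corollary 5.4.* For item 1, let the tuples be $(u_1,\dots,u_{j+1})$ and $(v_1,\dots,v_{j+1})$. At stage $i=0,\dots,j$, their first $i$ coordinates agree. If $v_{i+1}\notin u_{i+1}\Gamma_i$, the tuples are inequivalent. Otherwise, apply to the second tuple the inverse of a transversal element of $\Gamma_i$ sending $u_{i+1}$ to $v_{i+1}$. If every stage succeeds, the product of the applied elements maps the second tuple to the first.

For item 2, the pair $(v,w)$ is equivalent to $(u_1,w\tau_v^{-1})$. Two pairs with first coordinate $u_1$ are equivalent exactly when their second coordinates share a $\Gamma_1$-orbit. So the $\Gamma_1$-orbit of $w\tau_v^{-1}$ names the orbital, whose size is $n$ times the size of that orbit. This point is found with $O(\log n)$ lookups along the tree.

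For item 3, choose distinct sources and test whether $\Gamma_i$ is transitive on $V\setminus\{u_1,\dots,u_i\}$ for all $i\le j$. ∎

## B Runtime analysis

We work on a word RAM, where a product or inverse of permutations costs $O(n)$. In Theorem 5.3, product replacement takes time $O(dn\log^6(dn^{j+1}))$.

Each of the $O((j+1)\log n)$ samples needs $O((j+1)\log n)$ products, including conditioning. Each tree takes time $O(n\log n)$. These steps cost $O(n(j+1)^2\log^2n)$ in total, which is dominated by the first term.

The table compares the guarantees for bounded $d$ and $j$.

| Method | Guarantee | Group operations | Time bound for $\mathrm{Sym}(n)$ |
|---|---|---|---|
| Babai [3] | nearly uniform element | $O(\log^5\lvert\Gamma\rvert)$ | $\tilde O(n^6)$ |
| Dixon [12] | nearly uniform element | $O(\log^2\lvert\Gamma\rvert)$ | $\tilde O(n^3)$ |
| Product replacement, fixed $k$ [15–17] | tuple nearly uniform in its component | $O(\log\lvert\Gamma\rvert)$ | $\tilde O(n^2)$ |
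| Product replacement, Theorem 5.2 | nearly uniform image of every $j$-tuple | $O(\log^6n)$ | $O(n\log^6n)$ |
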